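# Short Proofs of the Competitive Ratios of Receding and Averaging Fixed Horizon Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin, Liu, Wierman and Andrew proved that two server provisioning algorithms with $w$ slots of exact predictions are $(1+\rho/(w+1))$-competitive, where $\rho$ is the largest ratio of a server's switching cost to its minimum running cost per slot. Their result covers Averaging Fixed Horizon Control (AFHC) with any number of server types, and Receding Horizon Control (RHC) with one type, both under convex operating costs. We derive both bounds from a single count over prediction windows. For AFHC this shortens an already short argument. For RHC it replaces four structural lemmas and a reduction to AFHC by one exchange inequality and a telescoping sum. The new RHC proof needs neither convexity nor a tie-breaking rule, and it covers several server types when the operating costs are submodular. An example shows that the constant is exact for both algorithms.**

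## I. Introduction

A data center can save energy by putting servers to sleep, but it pays to wake them again. Since loads and prices can be forecast only a short way ahead, provisioning decisions must be made online.

The basic guarantee for this problem is due to Lin, Liu, Wierman and Andrew [1]. Suppose that operating costs are convex and are known exactly for the current slot and the next $w$ slots. Let $\rho$ be the largest ratio of a server's switching cost to its minimum running cost per slot. The main result of [1] is that the competitive ratio $1+\rho/(w+1)$ is achieved by

(i) Receding Horizon Control (RHC), when there is one server type [1, Theorem 1], and

(ii) Averaging Fixed Horizon Control (AFHC), for any number of server types [1, Theorem 6].

This paper proves both statements at full strength from one observation. Add up the optimal costs of all windows of $w+1$ consecutive slots. Whatever states the windows start from, the total is at most $w+1+\rho$ times the offline optimum. It remains to show that each algorithm pays at most a $1/(w+1)$ fraction of such a total. For AFHC this is Jensen's inequality. For RHC it follows by taking the pointwise maximum and minimum of two schedules.

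The gain differs between the two parts. The proof of (ii) in [1] is already short. Ours keeps its averaging idea and removes steps, and we claim no new idea for it. Most of the technical work in [1] goes into (i), and there we take a different route, which involves no induction and never compares RHC with another online algorithm.

The only earlier proofs of (i) and (ii) that we know are those of [1]. Later work analyzes AFHC with noisy predictions [2] and with ramp constraints [3]. Lin, Goel and Wierman [4] obtain ratios $1+O(1/w)$ under a growth condition and an approximate triangle inequality, but for different algorithms, which use randomization when the costs are non-convex. Shi, Lin and Jiao [5] point out that the ratio of AFHC grows without bound with $\rho$, and design an algorithm that avoids this.

Our ingredients are classical. Averaging over shifted partitions is the shifting technique of approximation algorithms [6]. Bounding the cost of RHC through the difference between the optimal values for consecutive horizons is a known method in control theory [7]. The exchange of two solutions for their maximum and minimum is the basic tool of lattice programming [8], and [1] already uses submodularity of the switching cost to order trajectories. What we add is to apply the exchange to the *values* of windows, where it produces a sum that telescopes.

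Section II gives the model, Section III states the results, and Section IV illustrates the hypotheses that are no longer needed. Complete proofs, which use no outside results, are in the Appendix.

## II. Model

We work in the general framework of [1, Section II-D], which contains geographical load balancing as a special case.

### A. Cost optimization problem

There are $S$ server types and $T$ timeslots. A *schedule* $x$ specifies the active capacity $x_t\in\mathbb{R}_+^S$ in each slot, with $x_0=0$. In slot $t$ it pays

$$c_t(x)=h_t(x_t)+d(x_{t-1},x_t),\qquad d(u,v)=\sum_{s=1}^S\beta_s(v_s-u_s)^+, \tag{1}$$

where $\beta_s\ge0$. Its total cost is $cost(x)=\sum_t c_t(x)$.

The operating cost $h_t:\mathbb{R}_+^S\to[0,\infty]$ may take the value $\infty$ to encode constraints. An active server of type $s$ costs at least $e_{0,s}>0$ per slot, that is, $h_t(v)\ge e_0\cdot v$. Put $\rho=\max_s\beta_s/e_{0,s}$. The upper bounds use $e_0$ only through the consequence

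$$d(u,v)\le\beta\cdot v\le\rho\,h_t(v)\qquad\text{whenever } h_t(v)<\infty. \tag{2}$$

Outside $[1,T]$ there is no load and all servers are off. We encode this by letting $t$ range over $\mathbb{Z}$ and setting $h_t(0)=0$ and $h_t(v)=\infty$ for $v\ne0$ when $t\notin[1,T]$. This amounts to truncating every window to $[1,T]$.

We call $h_t$ *submodular* if

$$h_t(u\vee v)+h_t(u\wedge v)\le h_t(u)+h_t(v)\qquad\text{for all } u,v,$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. When $S=1$, **every** function is submodular, because $u\vee v$ and $u\wedge v$ are just $u$ and $v$ in some order. The functions added outside $[1,T]$ are both convex and submodular.

### B. Performance metric

At time $\tau$, an online algorithm knows $h_t$ for $t\le\tau+w$, where $w\ge0$. It is *$C$-competitive* if its cost is at most $C\cdot cost(OPT)$ on every instance, where $OPT$ is an optimal offline schedule. We may assume $cost(OPT)<\infty$.

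As in [1], the minimizations defining $OPT$ and the algorithms are assumed to have solutions. This holds, for example, if the $h_t$ are lower semicontinuous.

## III. Algorithms and results

A *plan at time $\tau$ from state $u$* is any minimizer of $\sum_{t=\tau}^{\tau+w}c_t(p)$ subject to $p_{\tau-1}=u$. Both algorithms are built from plans, and ties may be broken arbitrarily.

### A. Receding Horizon Control

**Algorithm 1** (RHC). *Set $x_t=0$ for $t\le0$. At each time $\tau\ge 1$, compute a plan $p$ from state $x_{\tau-1}$ and set $x_\tau=p_\tau$.*

**Theorem 1.** *If every $h_t$ is submodular, then RHC is $\left(1+\frac{\rho}{w+1}\right)$-competitive. In particular, when $S=1$, RHC is $\left(1+\frac{\beta}{(w+1)e_0}\right)$-competitive.*

The second sentence is Theorem 1 of [1], without its convexity assumption. The original proof has five stages:

1. Optimal plans are monotone in their boundary conditions.
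2. RHC keeps at least as many servers on as any plan with a shorter horizon.
3. Hence RHC keeps at least as many servers on as AFHC.
4. Every schedule lying below RHC costs at least as much as RHC.
5. The bound for AFHC therefore transfers to RHC.

The first four stages are Lemmas 2–5 of [1]. Each is proved by recursion or induction, and the second appeals to a tie-breaking rule.

Our proof uses none of these facts. The cost of RHC is at most the sum, over time, of the extra cost caused by the slot that has just come into view. One exchange shows that this extra cost can only grow if the window starts later and with all servers off. Averaging over the $w+1$ possible starting times finishes the proof.

### B. Fixed Horizon Control

**Algorithm 2** (AFHC). *For each $k=1,\dots,w+1$, maintain a schedule $x^{(k)}$ with $x^{(k)}_t=0$ for $t\le0$. At each time $\tau\equiv k \pmod{w+1}$, compute a plan from state $x^{(k)}_{\tau-1}$ and let $x^{(k)}$ follow it throughout $[\tau,\tau+w]$. Output $x_t=\frac1{w+1}\sum_k x^{(k)}_t$.*

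**Theorem 2.** *If every $h_t$ is convex, then for every $S$, AFHC is $\left(1+\frac{\rho}{w+1}\right)$-competitive.*

This is Theorem 6 of [1]. The original proof bounds each $x^{(k)}$ separately. It uses the triangle inequality to route the schedule through the previous state of $OPT$, collects the resulting distances, and charges them to the operating cost of $OPT$ after a shift of the time index. We pay for the first move of each window directly by (2), so the triangle inequality, the distances and the shift all drop out.

The common constant in the two theorems cannot be lowered.

**Theorem 3.** *Fix $S$, $w$, $\beta$ and $e_0$ with $\rho>0$. Neither RHC nor AFHC is $C$-competitive for any $C<1+\frac{\rho}{w+1}$, even if all $h_t$ are both convex and submodular.*

For RHC with $S=1$, this sharpens the lower bound $(1+\rho)/(w+2)$ of [1, Theorem 2]. For AFHC, growth with $\rho$ was already noted in [5], and we include the statement because the same example gives it.

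## IV. Case studies

*1) Whole servers.* Take $S=1$ and set $h_t=\infty$ off the integers, as in the discrete right-sizing problem of [9]. Theorem 1 applies unchanged, with no rounding step.

*2) Multi-tier services.* Suppose that the delay cost is set by the worst tier, so that $h_t(v)=e_0\cdot v+f_t(v)$ with $f_t(v)=\max_s g_{t,s}(v_s)$ and each $g_{t,s}$ nonnegative and nonincreasing. Then $f_t(u\wedge v)=\max(f_t(u),f_t(v))$ and $f_t(u\vee v)\le\min(f_t(u),f_t(v))$. So $h_t$ is submodular, and Theorem 1 applies for any number of tiers.

*3) Interchangeable data centers.* A constraint $v_1+v_2\ge\lambda$ with $\lambda>0$ destroys submodularity, since $(\lambda,0)$ and $(0,\lambda)$ satisfy it while their minimum does not. The instances on which RHC fails to benefit from predictions [1, Theorem 3] use constraints of this kind. Theorem 2 still covers them.

## V. Concluding Remarks

RHC and AFHC have the same ratio because both are bounded by a sum of window optima. AFHC reaches this bound through convexity, and RHC through submodularity, which is automatic with one server type. We have not reproved the instance-by-instance comparison $cost(RHC)\le cost(AFHC)$ for $S=1$ [1, Theorem 4], since the competitive ratio no longer depends on it.

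## References

[1] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Computing Conf.*, 2012.

[2] N. Chen, A. Agarwal, A. Wierman, S. Barman, and L. L. H. Andrew, "Online convex optimization using predictions," in *Proc. ACM SIGMETRICS*, 2015. arXiv:1504.06681.

[3] M. Badiei, N. Li, and A. Wierman, "Online convex optimization with ramp constraints," in *Proc. IEEE CDC*, 2015.

[4] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020. arXiv:1911.03827.

[5] M. Shi, X. Lin, and L. Jiao, "Combining regularization with look-ahead for competitive online convex optimization," in *Proc. IEEE INFOCOM*, 2021.

[6] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

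[7] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, vol. 53, no. 9, 2008.

[8] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, no. 2, 1978.

[9] S. Albers and J. Quedenfeld, "Optimal algorithms for right-sizing data centers," in *Proc. ACM SPAA*, 2018. Extended version: arXiv:1807.05112.

## Appendix

### A. Notation

Let $x^*$ be the schedule of $OPT$. The optimal cost of the window $[a,b]$ from state $u$ is

$$V_{a,b}(u)=\inf\Big\{\sum_{t=a}^b c_t(p)\;:\;p_{a-1}=u\Big\},\qquad V_{a,a-1}(u)=0.$$

It is finite, since one may follow $x^*$, and it is zero if $[a,b]$ misses $[1,T]$. Sums over $\tau$ run over $\mathbb{Z}$, and each has only finitely many nonzero terms.

### B. Proof of Theorem 2

**Lemma 1.** *For any states $u_\tau\in\mathbb{R}_+^S$,*

$$\sum_\tau V_{\tau,\tau+w}(u_\tau)\le(w+1+\rho)\,cost(OPT).$$

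*Proof:* Move from $u_\tau$ to $x^*_\tau$ and then follow $x^*$. By (2), the first slot costs at most $(1+\rho)h_\tau(x^*_\tau)$, so

$$V_{\tau,\tau+w}(u_\tau)\le(1+\rho)\,c_\tau(x^*)+c_{\tau+1}(x^*)+\dots+c_{\tau+w}(x^*).$$

Sum over $\tau$. ∎

*Proof of Theorem 2:* At each time $\tau$, exactly one $x^{(k)}$ makes a plan. Let $u_\tau$ be the state it starts from. The windows of each $x^{(k)}$ partition time, and $cost(\cdot)$ is convex, so

$$(w+1)\,cost(AFHC)\le\sum_k cost(x^{(k)})=\sum_\tau V_{\tau,\tau+w}(u_\tau).$$

Apply Lemma 1. ∎

### C. Proof of Theorem 1

The next lemma says that appending slot $b$ to a window costs at least as much when the window starts later and with all servers off.

**Lemma 2.** *If every $h_t$ is submodular, then for all $a\le i\le b$ and all $u\in\mathbb{R}_+^S$,*

$$V_{a,b}(u)-V_{a,b-1}(u)\le V_{i,b}(0)-V_{i,b-1}(0).$$

*Proof:* Take any schedule $p$ on $[a,b-1]$ starting from $p_{a-1}=u$, and any schedule $q$ on $[i,b]$ starting from $q_{i-1}=0$. Extend them by $p_b=0$ and by $q_t=0$ for $t<i$. Put $y=p\vee q$ and $z=p\wedge q$, so that $y_{a-1}=u$ and $z_{i-1}=0$. We compare costs slot by slot.

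- For $a\le t<i$, we have $c_t(y)=c_t(p)$, since $y=p$ before time $i$.
- For $t=b$, we have $c_b(y)\le c_b(q)$, since $y_b=q_b$ and $y_{b-1}\ge q_{b-1}$.
- For $i\le t<b$, we claim that $c_t(y)+c_t(z)\le c_t(p)+c_t(q)$.

In the last case, the operating costs satisfy the inequality by submodularity. For the switching costs, consider one coordinate. If $p$ and $q$ do not cross between times $t-1$ and $t$, then $y$ and $z$ make the same two moves as $p$ and $q$. If they cross, the two increments of $y$ and $z$ lie between those of $p$ and $q$ and have the same sum. Convexity of $(\cdot)^+$ then gives the claim.

Adding over all slots yields

$$V_{a,b}(u)+V_{i,b-1}(0)\le\sum_{t=a}^{b}c_t(y)+\sum_{t=i}^{b-1}c_t(z)\le\sum_{t=a}^{b-1}c_t(p)+\sum_{t=i}^{b}c_t(q).$$

Take the infimum over $p$ and $q$. ∎

*Proof of Theorem 1:* Let $x$ be the schedule of RHC. Splitting the plan at time $\tau$ into its first slot and the rest gives

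$$c_\tau(x)+V_{\tau+1,\tau+w}(x_\tau)\le V_{\tau,\tau+w}(x_{\tau-1}).$$

This also holds for $\tau\notin[1,T]$, where the choice $x_\tau=0$ is forced. Sum over $\tau$ and shift the index in the second term to get

$$cost(RHC)\le\sum_\tau\big[V_{\tau,\tau+w}(x_{\tau-1})-V_{\tau,\tau+w-1}(x_{\tau-1})\big]. \tag{3}$$

Let $B_n=\sum_\tau V_{\tau,\tau+n-1}(0)$ be the total over all windows of length $n$, so that $B_0=0$. For each $n=0,\dots,w$, apply Lemma 2 to every bracket in (3), with $a=\tau$, $b=\tau+w$ and $i=b-n$. This gives

$$cost(RHC)\le B_{n+1}-B_n.$$

Adding these $w+1$ inequalities and using Lemma 1 with all $u_\tau=0$, we obtain

$$(w+1)\,cost(RHC)\le B_{w+1}\le(w+1+\rho)\,cost(OPT).$$

∎

### D. A "bad" instance for both algorithms

*Proof of Theorem 3:* Choose $s$ with $\beta_s/e_{0,s}=\rho$, and choose $\gamma$ with $0<\gamma-e_{0,s}<\beta_s/(w+1)$. For $t\in[1,T]$, let

$$h_t(v)=e_0\cdot v+\gamma(1-v_s)^+.$$

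This function is convex, and it is submodular because it is a sum of functions of single coordinates.

Consider a schedule on one window, starting from state $0$, whose $s$th coordinate peaks at $m>0$. It pays at least $\beta_s m$ for switching. Compared with keeping all servers off, it saves at most $(w+1)(\gamma-e_{0,s})m<\beta_s m$ in operating cost. Turning on servers of other types only adds cost. Hence the only plan from state $0$ is to stay at $0$, and both algorithms pay $\gamma T$.

Keeping one server of type $s$ on throughout costs $\beta_s+e_{0,s}T$. Letting $T\to\infty$ shows that both competitive ratios are at least $\gamma/e_{0,s}$, which can be made arbitrarily close to $1+\rho/(w+1)$. ∎
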